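# High Rank Path Development and Optimal Investment: how much of the filtration has to be learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

The High Rank Path Characteristic Function of Tao, Ni and Liu encodes the law of a prediction process. This is the first rank in an infinite hierarchy of descriptions of a filtration, and a decision problem with $T$ periods can depend on about $T$ ranks. We prove that optimal investment, to any given accuracy, needs a number of ranks that does not grow with the horizon. In every arbitrage-free market, and for every concave utility of nonnegative wealth with values in $[0,1]$, a strategy based on the rank $r$ prediction process comes within $1.14/r$ of the optimum.

For power utility we find the exact constants. At relative risk aversion $R\ge1$, the worst-case fraction of the logarithmic certainty equivalent missed by rank $r$ is $(1-1/R)^r$. If wealth may become negative, no finite rank gives a nontrivial guarantee. The main proof is constructive and reduces the problem to $r$ myopic log-optimal problems. It yields a polynomial-time approximation scheme for optimal investment in non-Markovian incomplete markets given by a conditional generator.

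## 1 Introduction

Two models with the same law can lead to very different decisions, because the law does not say when information arrives. Aldous [1] therefore proposed to compare prediction processes. Tao, Ni and Liu [20] made this comparison computable through their High Rank Path Characteristic Function (HRPCF) and its distance, the HRPCFD. They use it to train generative models, with optimal stopping and utility maximisation as the intended applications.

What does matching the HRPCF guarantee for such a problem? The prediction process has its own prediction process, and so on, and this hierarchy is strict [9]. Exact determination of a $T$-period value can require a rank of order $T$ [4, Section 7]. Restricting to natural filtrations does not remove the difficulty. All adapted topologies then coincide [3], but the metrics are not uniformly equivalent, since information can be hidden in tiny price moves. Every further rank costs another layer of conditional expectations, so one needs to know whether a few ranks suffice at long horizons.

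We answer this question for utility maximisation.

1. Rank $r$ determines the optimal expected utility up to $1.14/r$, uniformly in the horizon, the number of assets, the filtration and the normalised utility (Theorem 3.1). No moment, smoothness or Markov assumption is needed.
2. For power utility we prove sharp inequalities at every rank (Theorem 3.2). For example, in two markets with the same HRPCF, the logarithmic certainty equivalents at risk aversion $R\geq 1$ differ by a factor of at most $R$, and this factor is optimal.
3. The nonnegativity of wealth is essential. Without it, markets that agree to any prescribed rank can have almost the largest and almost the smallest possible value (Theorem 3.3).

On the computational side, the proof of the first result is an algorithm. It repeatedly computes a log-optimal (Kelly) portfolio and reweights each scenario by solving one scalar equation. At fixed accuracy it runs in polynomial time on a conditional generator (Theorem 4.3).

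**Related work.** Features of higher rank prediction processes were developed in [5, 10, 20]. Utility maximisation is stable in the adapted Wasserstein distance [2], which involves all ranks at once.

The closest result to Theorem 3.1 is due to Chen and Goldberg [7]. They approximate optimal stopping values within $1/(k+1)$ using $k$ nested conditional expectations. Their argument subtracts martingales from the reward and uses that the decision does not move the state, whereas an investor controls her wealth. Recursive gradient methods are known for packing problems, with error $\varepsilon T$ [6], and for convex multistage programs, with bounds that depend on norms of the problem data [21]. To our knowledge, no horizon-free bound for self-financing utility maximisation was known.

We use several classical ideas. Log-optimal investment is myopic [18] and is characterised by the numéraire property [14]. An optimal wealth is log-optimal under a suitable change of measure; see [15]. Our iteration for finding that measure is a multiplicative relative of Douglas–Rachford splitting [16] and progressive hedging [19]. For power utility we analyse Howard's policy iteration [11] and a reweighting in the spirit of Cover [8]. Our examples use the device of early versus late revelation from [9, 4].

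## 2 Preliminaries

### 2.1 Prediction Processes of Higher Rank

A *filtered process* $\mathbb X=(\Omega,\mathcal F,\mathbb F,X,\mathbb P)$ is an $\mathbb R^d$-valued process $(X_t)_{t=0}^T$ adapted to a filtration $\mathbb F$, which need not be the natural one. Put $\mathcal X^0=(\mathbb R^d)^{T+1}$ and $\mathcal X^{k+1}=\mathcal P(\mathcal X^k)^{T+1}$, and define
$$\hat X^0=X,\qquad \hat X^{k+1}_t=\mathbb P(\hat X^k\in\cdot\mid\mathcal F_t).$$
Write $\mathbb X\sim_r\mathbb Y$ if $\hat X^r$ and $\hat Y^r$ have the same law. The relation $\sim_1$ is Aldous' synonymity.

Let $\mathbb H^k=(\mathcal H^k_t)$ be the filtration generated by $\hat X^k$, modulo null sets. Since $\hat X^k_t$ can be read off from $\hat X^{k+1}_t$, we have $\mathbb H^k\subset\mathbb H^{k+1}\subset\mathbb F$, and $\sim_{k+1}$ implies $\sim_k$. The definition also gives the following property.

**(H)** The conditional law given $\mathcal F_t$ of an $\mathcal H^k_T$-measurable random vector is $\mathcal H^{k+1}_t$-measurable.

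### 2.2 High Rank Path Characteristic Functions

All paths are started from an additional point at the origin, augmented by time and interpolated linearly. For a real-linear map $M$ into the anti-Hermitian matrices of some size, the unitary development of a path is $\mathcal U_M(\boldsymbol x)=\prod_t\exp M(\Delta \boldsymbol x_t)$. The expectations of all these developments determine the law of a random path [17, Theorem 3.2].

For $\boldsymbol p\in\mathcal X^k$ and maps of compatible sizes, define recursively
$$\mathcal U_{M_0,\dots,M_k}(\boldsymbol p)=\mathcal U_{M_k}\Big(t\mapsto\int\mathcal U_{M_0,\dots,M_{k-1}}\,d\boldsymbol p_t\Big),\qquad \Phi^{r+1}_{\mathbb X}(M_0,\dots,M_r)=\mathbb E\big[\mathcal U_{M_0,\dots,M_r}(\hat X^r)\big].$$
The developments are bounded, and continuous in $\boldsymbol p$ and in the maps. The HRPCF of [20] is $\Phi^2$, and its characteristicity extends to all ranks.

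**Proposition 2.1.** $\Phi^{r+1}_{\mathbb X}=\Phi^{r+1}_{\mathbb Y}$ *if and only if* $\mathbb X\sim_r\mathbb Y$.

Enumerate the possible tuples of matrix sizes, and fix a fully supported law $P_j$ on the $j$-th parameter space. Following [20], set
$$\mathrm{HRPCFD}_r(\mathbb X,\mathbb Y)=\sum_j2^{-j}\min\big\{1,\|\Phi^{r+1}_{\mathbb X}-\Phi^{r+1}_{\mathbb Y}\|_{L^2(P_j)}\big\}.$$

### 2.3 Utility Maximisation

Fix a set $C\subset\mathbb R^d$ of allowed positions per unit of wealth. We assume throughout that one of the following holds:

- $C=\mathbb R^d$ and the market has no arbitrage;
- $C$ is compact and convex and contains $0$.

A *strategy* is a predictable $C$-valued process $\pi$ whose gross returns $G_t=1+\pi_t\cdot\Delta X_t$ are nonnegative. Its terminal wealth is $V=\prod_{t=1}^TG_t$. For $C=\mathbb R^d$, this describes all nonnegative self-financing wealth processes with initial capital $1$. An average of terminal wealths is again a terminal wealth, by convexity of $C$.

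A *utility* is a Borel function $g:(0,\infty)\times\mathcal X^0\to\mathbb R$ that is concave, nondecreasing and nonconstant in its first variable. We extend it to $0$ by its limit and write $g(V)$ for $g(V,X)$. Let $\partial g$ be the superdifferential in the first variable, and put
$$\Lambda(g)=\sup\{vy:\ v>0,\ \boldsymbol x\in\mathcal X^0,\ y\in\partial g(v,\boldsymbol x)\}.$$
If $0\le g\le1$, then $\Lambda(g)\le1$, because $vy\le g(v)-g(0)$. Also $\Lambda(\log)=1$.

Let $u_g(\mathbb X)=\sup_\pi\mathbb E[g(V)]$, where an expectation with infinite negative part counts as $-\infty$. Let $u^r_g(\mathbb X)$ be the supremum over $\mathbb H^r$-predictable strategies. Such strategies, and $X$ itself, are Borel functions of $\hat X^r$. Hence
$$\mathbb X\sim_r\mathbb Y\quad\Longrightarrow\quad u^r_g(\mathbb X)=u^r_g(\mathbb Y).\tag{1}$$

## 3 Utility Maximisation at Finite Rank

All proofs are in Appendix A. We write $\kappa=1+e^{-2}<1.14$.

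### 3.1 A Bound for Every Market and Every Utility

**Theorem 3.1 (Finite rank suffices).** *Let $g$ be a utility with $\Lambda(g)<\infty$. For all $T$, $d$, $\mathbb X$ and $r\ge1$,*
$$u_g^r(\mathbb X)\le u_g(\mathbb X)\le u^r_g(\mathbb X)+\frac{\kappa\Lambda(g)}r .$$
*In particular, if $0\le g\le1$ and $\Phi^{r+1}_{\mathbb X}=\Phi^{r+1}_{\mathbb Y}$, then $|u_g(\mathbb X)-u_g(\mathbb Y)|\le\kappa/r$.*

Kinks and path dependence are allowed. For instance, $g(v,\boldsymbol x)=\min\{1,v/f(\boldsymbol x)\}$ is the success ratio in the partial hedging of an arbitrary positive claim $f(X)$.

### 3.2 Exact Constants for Power Utility

For relative risk aversion $R>0$, define the optimal certainty equivalent
$$c_R(\mathbb X)=\sup_\pi\mathbb E[V^{1-R}]^{1/(1-R)}\in[1,\infty],$$
with $\exp\mathbb E[\log V]$ in place of the power mean when $R=1$. Define $c^r_R$ in the same way using $\mathbb H^r$-predictable strategies. As in (1), it is determined by $\Phi^{r+1}$.

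**Theorem 3.2 (Sharp rank inequalities).** *Let $r\ge1$.*

*(i) If $R\ge1$ and $\theta=1-1/R$, then every market satisfies*
$$\log c^r_R(\mathbb X)\ge(1-\theta^r)\log c_R(\mathbb X).$$

*(ii) If $R<1$, $\theta=1-R$ and $R_r=R/(1-\theta^{r+1})$, then every market satisfies*
$$c^r_R(\mathbb X)\ge c_{R_r}(\mathbb X).$$

*(iii) Both inequalities are sharp, already for finite arbitrage-free markets with $d=1$ and $C=\mathbb R$. For $R>1$, there are pairs $\mathbb A\sim_r\mathbb B$ for which $\log c_R(\mathbb A)/\log c_R(\mathbb B)$ is arbitrarily close to $1-\theta^r$. For $R<1$ and $0<R'<R_r$, there are pairs $\mathbb A\sim_r\mathbb B$ along which $c_R(\mathbb A)$ stays bounded and $c_{R'}(\mathbb B)\to\infty$.*

Thus the HRPCF of [20] determines the value for the logarithmic investor exactly, while for any other power utility no finite rank does. For $R<1$, the missing information is worth at most an exponentially small change in risk aversion, and some change is necessary.

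### 3.3 Failure without a Wealth Constraint

The utility maximisation example in [20] uses a bounded concave $g$ on $\mathbb R$. Such a function is constant, so one must either restrict wealth to a half-line, as above, or let $g$ be unbounded below. The two choices give opposite answers. For $g:\mathbb R\to\mathbb R$, let
$$\tilde u_g(\mathbb X)=\sup_\varphi\mathbb E\Big[g\Big(\sum_t\varphi_t\cdot\Delta X_t\Big)\Big]\in[g(0),\sup g],$$
where the supremum is over all predictable $\varphi$.

**Theorem 3.3 (No finite rank suffices).** *Let $g:\mathbb R\to\mathbb R$ be concave, nondecreasing and bounded above, for example $g(v)=-e^{-v}$. For every $r$ and $\varepsilon>0$ there are finite arbitrage-free markets $\mathbb A\sim_r\mathbb B$ with $d=1$ such that*
$$\tilde u_g(\mathbb A)\le g(0)+\varepsilon,\qquad\tilde u_g(\mathbb B)\ge\sup g-\varepsilon .$$

### 3.4 Consequences for the HRPCFD

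Training makes the distance small rather than zero. The following form of the results is therefore the relevant one for the naturally filtered processes of [20].

**Corollary 3.4.** *(a) Let $K\subset\mathcal X^0$ and $C$ be compact, with $1+\pi\cdot\Delta\boldsymbol x_t>0$ on $C\times K$. Let $g$ be a continuous utility with $\Lambda(g)<\infty$. For every $r\ge1$ and $\varepsilon>0$ there is $\eta>0$ such that, for processes with paths in $K$,*
$$\mathrm{HRPCFD}_r(\mathbb X,\mathbb Y)\le\eta\quad\Longrightarrow\quad|u_g(\mathbb X)-u_g(\mathbb Y)|\le\kappa\Lambda(g)/r+\varepsilon .$$

*(b) Each pair in Theorems 3.2(iii) and 3.3 can be replaced by a naturally filtered arbitrage-free pair with the same values and arbitrarily small $\mathrm{HRPCFD}_r$.*

## 4 Methodology

### 4.1 Myopic Problems Cost One Rank

**Lemma 4.1.** *Let $\xi>0$ be integrable and $\mathcal H^k_T$-measurable.*

*(a) For $\gamma\le0$ and $1\le t\le T$, there is an $\mathcal H^{k+1}_{t-1}$-measurable position in $C$ with gross return $G^\circ>0$ such that, for the gross return $G_t$ of every $\mathbb F$-strategy,*
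$$\mathbb E[\xi (G^\circ)^{\gamma-1}G_t\mid\mathcal F_{t-1}]\le\mathbb E[\xi (G^\circ)^\gamma\mid\mathcal F_{t-1}]<\infty.\tag{2}$$

*(b) There is an $\mathbb H^{k+1}$-predictable strategy whose terminal wealth $\mathrm{Kelly}(\xi)$ is positive and satisfies*
$$\mathbb E\big[\xi\,V/\mathrm{Kelly}(\xi)\big]\le\mathbb E[\xi]\tag{3}$$
*for the terminal wealth $V$ of every $\mathbb F$-strategy.*

The wealth $\mathrm{Kelly}(\xi)$ is log-optimal under the measure with density proportional to $\xi$. Although it uses only one more rank, inequality (3) holds against competitors who use the whole filtration.

### 4.2 The Reweighted Kelly Iteration

Normalise so that $\Lambda(g)\le1$. Fix a floor $\delta\in[0,1)$. A positive floor is needed only for sampling.

**Algorithm 1.** Set $\xi_0=1$. For $k=1,\dots,r$:

1. Put $V_k=\mathrm{Kelly}(\xi_{k-1})$.
2. In each scenario, find $w_k>0$ such that $\dfrac{\xi_{k-1}}{w_kV_k}\in\partial g\Big(\dfrac{V_k}{w_k}\Big)$.
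3. Put $\xi_k=\max\{\delta,\ \xi_{k-1}e^{1-w_k}\}$.

Return $\bar V=(V_1+\dots+V_r)/r$.

Step 2 has a unique solution. As $1/w$ runs from $0$ to $\infty$, the left side increases continuously from $0$ to $\infty$, while $\partial g$ is nonincreasing and initially positive. The solution is a Borel function of $(\xi_{k-1},V_k,X)$.

We have $w_k=1$ exactly when $\xi_{k-1}/V_k\in\partial g(V_k)$. If this holds in every scenario, then (3) is the first-order condition for optimality of $V_k$. Convergence follows from a deterministic inequality, which holds whatever the market returns in Step 1.

**Lemma 4.2 (Pathwise inequality).** *Fix a scenario. Let $V_1,\dots,V_r$ be arbitrary positive numbers, and define $w_k,\xi_k$ by Steps 2 and 3. Then $0<\xi_k\le1$, and for every $v\ge0$,*
$$g(v)-g(\bar V)\le\frac1r\sum_{k=1}^r\xi_{k-1}\Big(\frac v{V_k}-1\Big)+\frac\kappa r+\delta .\tag{4}$$

When $v$ is the wealth of any competitor, the sum has nonpositive expectation by (3). This is the only property of the market that convergence uses. Algorithm 1 therefore has the same rate in continuous-time semimartingale markets without unbounded profit with bounded risk, where numéraire portfolios exist under every equivalent measure [14].

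### 4.3 Implementation with a Conditional Generator

Suppose that $\mathbb F$ is generated by an observation process. A *conditional generator* returns an independent sample of the next observation, given any history. We count generator calls, arithmetic operations, evaluations of $g$ and the scalar Steps 2 and 3 at unit cost.

**Theorem 4.3 (Approximation scheme).** *Let $C=\{\pi\ge0:\sum_i\pi^i\le1\}$, let $1+\Delta X^i_t\in[1/\rho,\rho]$ for all $i,t$, and let $0\le g\le1$. For $\varepsilon\in(0,1)$, there is a randomised strategy with expected utility at least $u_g(\mathbb X)-\varepsilon$ that can be run along a trajectory at cost $(2d\rho T/\varepsilon)^{O(1/\varepsilon)}$. At a cost of the same form, $u_g(\mathbb X)$ can be estimated within $2\varepsilon$ with probability at least $3/4$.*

The dimension of the observations and the length of their memory do not enter the bound.

## 5 Conclusion and Future Work

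**Conclusion.** For an investor whose wealth must stay nonnegative, high rank developments of a fixed depth capture almost all of the value of the filtration at every horizon. For power utility the worst-case loss is known exactly. If unlimited debt is allowed, no fixed depth gives a uniform guarantee.

**Limitations and future work.** We do not know whether the rate $1/r$ in Theorem 3.1 is optimal. The tolerance $\eta$ in Corollary 3.4 is not explicit and may depend on $T$. The statements about rank are proved in discrete time and without transaction costs. Theorem 4.3 is a complexity result, and we report no experiments. A natural next step is to replace its nested sampling by the regression module of [20].

## Appendix A: Examples and Proofs

### A.1 Examples: Markets That Agree to Rank $k$

We build markets with $d=1$ and $X_0=0$ from two kinds of step.

- In a *coin step*, the price moves by $\pm1$.
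- In an *announcement*, a positive integer $j$ and an independent fair sign $\sigma$ are revealed, and the price moves by $\lambda j\sigma$. A *blank* announcement has $j=1$.

We take $\lambda=0$ except in the proof of Corollary 3.4(b).

Each of the markets $\mathbb A_k,\mathbb B_k$ begins with a block consisting of an announcement, several coin steps and another announcement. The block has a *key*, which is a uniform sign vector with one entry per coin, coded as an integer. In $\mathbb B_k$ the key is announced before the coins, and in $\mathbb A_k$ after them. The other announcement is blank.

**Level $0$.** There are $n$ coins. With probability $1-\beta$ the coin vector equals the key, and otherwise it is uniform and independent of the key. Here $0<\beta<1$. The market ends after this block.

**Level $k\ge1$.** The coins are fair and independent of the key. Fix a set of sign vectors of dyadic density $\alpha_k\in(0,1)$. If the coordinatewise product of the coins and the key lies in this set, the market continues as a fresh copy of $\mathbb A_{k-1}$. Otherwise it continues as a fresh copy of $\mathbb B_{k-1}$.

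These markets are finite. They are arbitrage-free, since at each node the price either stays constant or can move in both directions.

**Lemma A.1.** *For $\lambda=0$, we have $\mathbb A_k\sim_k\mathbb B_k$.*

*Proof.* For $k=0$ the price laws agree. Let $k\ge1$ and assume the claim for $k-1$. Let $s$ be the end of the first block and $Z$ its coin vector. Let $\hat S^j$ be the rank $j$ prediction process of the continuation market in its own filtration. We show by induction on $j\le k$ that
$$\hat X^j=\Psi_j(Z,\hat S^j),$$
with the same measurable map $\Psi_j$ in both markets.

For $j=0$, the map is concatenation. Suppose the formula holds for some $j\le k-1$. For $t\ge s$, the measure $\hat X^{j+1}_t$ is the image of $\hat S^{j+1}_{t-s}$ under $\Psi_j(Z,\cdot)$. Now $\hat S^{j+1}_0$ is the law of $\hat S^j$ in the continuation market. This law is the same for both continuations, because $\mathbb A_{k-1}\sim_j\mathbb B_{k-1}$. So $\hat X^{j+1}_s$ is a function of $Z$ alone.

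For $t<s$, the measure $\hat X^{j+1}_t$ is the average of this function over the coins not yet tossed, whether or not the key is known. This defines $\Psi_{j+1}$. Finally, $(Z,\hat S^k)$ has the same law in both markets. ∎

Let $A_k(v)$ and $B_k(v)$ be the optimal expected utilities from capital $v$, for a utility that does not depend on the path. These functions are concave. For $k\ge1$, with $\alpha=\alpha_k$,
$$\begin{aligned}A_k(v)&=\alpha A_{k-1}(v)+(1-\alpha)B_{k-1}(v),\\ B_k(v)&=\sup\{\alpha A_{k-1}(v')+(1-\alpha)B_{k-1}(v''):\ \alpha v'+(1-\alpha)v''=v\}.\end{aligned}\tag{5}$$
Here $v',v''\ge0$ if wealth must be nonnegative.

To see this, note first that trading during an announcement is useless, by Jensen's inequality in $\sigma$. In $\mathbb A_k$ the continuation is independent of the fair coins, so betting on them is useless too. In $\mathbb B_k$ the continuation is a known function of the coins, and every function of the coins can be replicated at its mean. By concavity, the best such function is constant on each type of continuation.

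This proves (5). The same reasoning shows that $A_0$ is the utility itself, and that none of the values depends on $\lambda$.

### A.2 Proof of Proposition 2.1

The "if" part is immediate. For the converse, we show by induction that the integrals of the developments $\mathcal U_{M_0,\dots,M_k}$ determine a law on $\mathcal X^k$. The case $k=0$ is [17, Theorem 3.2].

Assume the claim for $k-1$. By continuity in the maps, countably many developments $f_1,f_2,\dots$ suffice on $\mathcal X^{k-1}$. The continuous map $\boldsymbol p\mapsto(\int f_j\,d\boldsymbol p_t)_{j,t}$ is then injective on the Polish space $\mathcal X^k$. By the Lusin–Souslin theorem, a law on $\mathcal X^k$ is determined by the laws of the matrix-valued paths
$$t\mapsto\int(f_1\oplus\dots\oplus f_J)\,d\boldsymbol p_t,\qquad J\ge1.$$
As in [20], a direct sum of developments is a development, obtained from block-diagonal maps. Applying [17, Theorem 3.2] to these paths completes the induction. ∎

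### A.3 Proof of Lemma 4.1

Define the random probability measure
$$\nu(\cdot)=\frac{\mathbb E[\xi\mathbf 1\{\Delta X_t\in\cdot\}\mid\mathcal F_{t-1}]}{\mathbb E[\xi\mid\mathcal F_{t-1}]}.$$
It is $\mathcal H^{k+1}_{t-1}$-measurable by (H), and it is equivalent to the conditional law of $\Delta X_t$. Write $G_\pi(z)=1+\pi\cdot z$ and $D=\{\pi\in C:G_\pi\ge0\ \nu\text{-a.e.}\}$. Every strategy has $\pi_t\in D$ almost surely. It therefore suffices to choose $\pi^\circ\in D$ measurably, with $G^\circ=G_{\pi^\circ}>0$ $\nu$-a.e., such that
$$\int (G^\circ)^{\gamma-1}G_\pi\,d\nu\le\int (G^\circ)^\gamma\,d\nu<\infty\qquad\text{for all }\pi\in D.\tag{6}$$

*Step 1: existence for fixed $\nu$.* We may assume that $D$ is compact. Indeed, if $C=\mathbb R^d$, absence of arbitrage implies that almost surely $0$ lies in the relative interior of the convex hull of $\operatorname{supp}\nu$ [12, Theorem 3]. The projection of $D$ onto the span of the support is then compact, and projecting does not change $G_\pi$ on the support.

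If $\gamma<0$, minimise $\int G_\pi^\gamma\,d\nu$ over $D$. This function is lower semicontinuous by Fatou's lemma, and it equals $1$ at $\pi=0$.

If $\gamma=0$, take $\pi'$ in the relative interior of $D$. For some $b>0$ we have $\pi'+b(\pi'-\pi)\in D$ for all $\pi\in D$. Hence $G_\pi\le(1+1/b)G_{\pi'}$ on the support, and in particular $G_{\pi'}>0$ there. Maximise $\int\log(G_\pi/G_{\pi'})\,d\nu$. This function is bounded above, is upper semicontinuous by Fatou's lemma, and vanishes at $\pi'$.

In either case an optimiser $\pi^\circ$ exists, and $G^\circ>0$ a.e. Let $\phi(v)=v^\gamma/\gamma$, or $\phi=\log$ when $\gamma=0$. By optimality, the quotients
$$s^{-1}\big[\phi(G^\circ+s(G_\pi-G^\circ))-\phi(G^\circ)\big]$$
have nonpositive integrals. For $s\le1/2$ they are bounded below by the integrable function $2[\phi(G^\circ/2)-\phi(G^\circ)]$. As $s\downarrow0$, they increase to $(G^\circ)^{\gamma-1}(G_\pi-G^\circ)$. Monotone convergence gives (6).

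*Step 2: measurability.* The set $D$ is the zero set in $C$ of the Carathéodory function $\pi\mapsto\int\min\{1,G_\pi^-\}\,d\nu$. It therefore has a dense sequence of $\mathcal H^{k+1}_{t-1}$-measurable selections. By Fatou's lemma, it suffices to test (6) on this sequence. So the solutions of (6) form a jointly measurable set with almost surely nonempty sections. The measurable selection theorem proves (a).

For (b), use (a) with $\gamma=0$ at each date. By (2), the process $\mathbb E[\xi\mid\mathcal F_t]\prod_{s\le t}G_s/G^\circ_s$ is a supermartingale. This gives (3). ∎

### A.4 Proofs of Lemma 4.2 and Theorem 3.1

*Proof of Lemma 4.2.* For a given $k$, write $a=\xi_{k-1}$, $b=\xi_k$ and $w=w_k$. Put $\tilde v=V_k/w$ and $\tilde y=a/(wV_k)$, so that $\tilde y\in\partial g(\tilde v)$. Then $a/w^2=\tilde v\tilde y\le1$. Since $e^{1-w}\le1/w$,
$$ae^{1-w}\le a/w\le\sqrt a.\tag{7}$$
By induction, $0<\xi_k\le1$ for all $k$.

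*Step 1: two bounds for each round.* We may assume $g(v)>-\infty$. Choose $y\in\partial g(\bar V)$, so that $y\ge0$, and set
$$h=g(\bar V)-y\bar V-g(v),\qquad q_k=yV_k+\frac{v\,\xi_{k-1}}{V_k}\ge0,\qquad e_k=h+q_k-\xi_{k-1}.$$
Then
$$\frac1r\sum_ke_k=g(\bar V)-g(v)+\frac1r\sum_k\xi_{k-1}\Big(\frac v{V_k}-1\Big),$$
so we must prove that $\sum_ke_k\ge-\kappa-r\delta$.

Two applications of concavity give
$$g(v)\le g(\tilde v)+\tilde y(v-\tilde v)\le g(\bar V)+y(\tilde v-\bar V)+\tilde y(v-\tilde v).$$
This says that $h+q_k/w\ge a/w^2$. Together with $q_k\ge0$, it gives
$$e_k\ge h-a,\qquad e_k\ge a/w-a+h(1-w).\tag{8}$$
Let $f(s)=s+h\log s$. If $b=ae^{1-w}$, then (7) and (8) imply
$$e_k\ge f(b)-f(a).\tag{9}$$

*Step 2: the case $h\le0$.* If $b\ne ae^{1-w}$, then $b=\delta$ and $1-w<\log(b/a)$. The second bound in (8) then gives $e_k\ge f(b)-f(a)-\delta$. By (9), this inequality holds in every round. Summing,
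$$\sum_ke_k\ge f(\xi_r)-1-r\delta\ge-1-r\delta,$$
because $\xi_r\le1$ and $h\le0$.

*Step 3: the case $h>0$.* Now $f$ is increasing. Put $m=\max\{h,\delta\}$. We claim that
$$e_k\ge f(b\vee m)-f(a\vee m)-\delta.$$
If $b>m$, then $b=ae^{1-w}$, and the claim follows from (9). If $b\le m$, the right side is at most $m-a-\delta\le h-a$, and the claim follows from (8).

Summing gives $\sum_ke_k\ge f(m)-f(1\vee m)-r\delta$. This suffices if $m\ge1$. If $m<1$, then
$$f(1)-f(m)\le f(1)-f(h)=1-h-h\log h\le1+e^{-2}=\kappa.\qquad∎$$

*Proof of Theorem 3.1.* Divide $g$ by $\Lambda(g)$ and run Algorithm 1 with $\delta=0$. By Lemma 4.1(b) and induction, $V_k$ is the terminal wealth of an $\mathbb H^k$-predictable strategy, and $\xi_k\in(0,1]$ is $\mathcal H^k_T$-measurable. Hence $\bar V$ is the terminal wealth of an $\mathbb H^r$-predictable strategy.

Let $V$ be the terminal wealth of any $\mathbb F$-strategy, and apply (4) with $v=V$. By (3), the sum in (4) is integrable and has nonpositive mean. Therefore $\mathbb E[g(V)]\le\mathbb E[g(\bar V)]+\kappa/r$. The last assertion follows from Proposition 2.1 and (1). ∎

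### A.5 Proof of Theorem 3.2

Put $\gamma=1-R$.

*Part (i).* Suppose first that $R=1$. We have $\log V-\log\mathrm{Kelly}(1)\le V/\mathrm{Kelly}(1)-1$, so (3) gives $c_1^1=c_1$.

Now let $R>1$. For a strategy $\pi^k$ with gross returns $G^k_t$, put
$$L^k_t=\mathbb E\Big[\prod_{s>t}(G^k_s)^\gamma\,\Big|\,\mathcal F_t\Big].$$
Start with $\pi^0=0$, so that $L^0=1$. Suppose that $\pi^k$ is $\mathbb H^k$-predictable and $L^k\le1$. Define $\pi^{k+1}_t$ by Lemma 4.1(a) with $\xi=\prod_{s>t}(G^k_s)^\gamma$. The resulting strategy is $\mathbb H^{k+1}$-predictable.

Take any $\mathbb F$-strategy with $\mathbb E[V^\gamma]<\infty$. Let $G^*_t$ be its gross returns and $L^*$ the corresponding process. We claim that
$$L^{k+1}_t\le(L^k_t)^\theta(L^*_t)^{1-\theta}.\tag{10}$$
This holds at $t=T$. Assume it at $t$, and write $G=G^{k+1}_t$ and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

By convexity, $(G^k_t)^\gamma\ge G^\gamma+\gamma G^{\gamma-1}(G^k_t-G)$. Combined with (2), this gives $\mathbb E_{t-1}[L^k_tG^\gamma]\le L^k_{t-1}$. A second use of (2) then gives
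$$\mathbb E_{t-1}[L^k_tG^{\gamma-1}G^*_t]\le L^k_{t-1}.$$
Since $\theta(\gamma-1)=\gamma$ and $\theta+\gamma(1-\theta)=0$, the induction hypothesis and Hölder's inequality yield
$$\begin{aligned}L^{k+1}_{t-1}=\mathbb E_{t-1}[G^\gamma L^{k+1}_t]&\le\mathbb E_{t-1}\Big[\big(L^k_tG^{\gamma-1}G^*_t\big)^\theta\big((G^*_t)^\gamma L^*_t\big)^{1-\theta}\Big]\\&\le(L^k_{t-1})^\theta(L^*_{t-1})^{1-\theta}.\end{aligned}$$
This proves (10). Taking the competitor $\pi=0$ shows that $L^{k+1}\le1$, so the construction can continue.

Iterating (10) gives $L^r_0\le(L^*_0)^{1-\theta^r}$. By Jensen's inequality, $\mathbb E[L^r_0]\le\mathbb E[V^\gamma]^{1-\theta^r}$. Raise both sides to the negative power $1/\gamma$ and take the supremum over competitors.

*Part (ii).* Here $\gamma=\theta\in(0,1)$. We may assume that $c=c^r_R(\mathbb X)$ is finite. Put $V_0=1$ and $V_k=\mathrm{Kelly}(V_{k-1}^\theta)$ for $1\le k\le r$. By induction, $V_k$ comes from an $\mathbb H^k$-predictable strategy, so $\mathbb E[V_k^\theta]\le c^\theta$.

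For a competitor $V$, put $Q_k=V_{k-1}^\theta V/V_k$. By (3), $\mathbb E[Q_1]\le1$ and $\mathbb E[Q_k]\le c^\theta$. Let $S=1+\theta+\dots+\theta^r=1/R_r$. Telescoping gives
$$V^{S-1}=V_r^\theta\prod_{k=1}^rQ_k^{\theta^{r-k+1}}.$$
Take $S$-th roots and apply Hölder's inequality with the weights $1/S$ and $\theta^{r-k+1}/S$, which sum to one. We obtain
$$\mathbb E[V^{1-R_r}]\le(c^\theta)^{(S-\theta^r)/S}=c^{(S-1)/S}=c^{1-R_r},$$
as required.

*Part (iii).* Use the markets of Section A.1, and put $a_k=c_R(\mathbb A_k)$ and $b_k=c_R(\mathbb B_k)$. In the supremum in (5), the optimal capitals are proportional to $a_{k-1}^{\gamma/R}$ and $b_{k-1}^{\gamma/R}$. Hence
$$a_k^\gamma=\alpha_ka_{k-1}^\gamma+(1-\alpha_k)b_{k-1}^\gamma,\qquad b_k^{\gamma/R}=\alpha_ka_{k-1}^{\gamma/R}+(1-\alpha_k)b_{k-1}^{\gamma/R}.\tag{11}$$

Let $N=2^n$. We have $a_0=1$. Also $b_0\le N$, since nonnegative wealth can at most double in a coin step. In $\mathbb B_0$, unit capital replicates the payoff equal to $(N+1)/2$ if the coins match the key and $1/2$ otherwise. So we can choose $\beta$, depending on $N$, such that $b_0\ge N/2$ at each of the risk aversions under consideration.

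Below, $\asymp$ means equality up to factors independent of $N$. Choose dyadic numbers $p_k\le1/2$ with $p_k\asymp N^{-\theta^k}$.

If $R>1$, take $\alpha_k=p_k$. Here $\gamma/R=-\theta$ and $\gamma(1-\theta^{k-1})-\theta^k=\gamma(1-\theta^k)$. Induction in (11) therefore gives
$$a_k\asymp N^{1-\theta^k},\qquad b_k\asymp N.$$
Thus $\log a_r/\log b_r\to1-\theta^r$ as $N\to\infty$.

If $R<1$, take $1-\alpha_k=p_k$. Induction in (11) gives $a_k\asymp1$ and $b_k\asymp N^{\theta^k}$. At risk aversion $R'<R_r$, keep only the last term of the second identity in (11). This gives
$$c_{R'}(\mathbb B_r)\ge\frac N2\,(p_1\cdots p_r)^{R'/(1-R')}\asymp N^{(1-SR')/(1-R')},$$
which tends to infinity because $SR'<1$.

In both cases, $\mathbb A_r\sim_r\mathbb B_r$ by Lemma A.1. ∎

### A.6 Proof of Theorem 3.3

Use Section A.1 with $n=1$ and $\alpha_k=\alpha$ for all $k$. Put $\bar g=\sup g$. By (5),
$$A_r(0)\le\alpha^rg(0)+(1-\alpha^r)\bar g.$$
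Fix a dyadic $\alpha<1$ for which the right side is at most $g(0)+\varepsilon$.

We claim that $B_k(v)\to\bar g$ as $\beta\downarrow0$, for every $k$ and $v$. Betting an amount $z>0$ on the key gives
$$B_0(v)\ge(1-\beta/2)g(v+z)+(\beta/2)g(v-z).$$
For $k\ge1$, (5) and $A_{k-1}\ge g$ give
$$B_k(v)\ge\alpha g(z)+(1-\alpha)B_{k-1}\Big(\frac{v-\alpha z}{1-\alpha}\Big).$$
In each inequality, first let $\beta\downarrow0$ and then let $z\to\infty$. The claim follows by induction on $k$. For small $\beta$, the pair $\mathbb A_r\sim_r\mathbb B_r$ has the required properties. ∎

### A.7 Proof of Corollary 3.4

(a) Put $K^0=K$ and $K^{k+1}=\mathcal P(K^k)^{T+1}$. These spaces are compact. Taking successive means of terminal measures defines a continuous map $\boldsymbol q\mapsto\boldsymbol x(\boldsymbol q)$ from $K^k$ to the convex hull of $K$, with $\boldsymbol x(\hat X^k)=X$.

Set $J_T=g$. For $t<T$ and $\boldsymbol p\in K^{T-t}$, set
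$$J_t(v,\boldsymbol p)=\max_{\pi\in C}\int J_{t+1}\big(v(1+\pi\cdot\Delta\boldsymbol x_{t+1}(\boldsymbol q)),\boldsymbol q\big)\,\boldsymbol p_t(d\boldsymbol q).$$
By compactness and backward induction, each $J_t$ is continuous. Dynamic programming gives $u_g(\mathbb X)=\mathbb E[J_0(1,\hat X^T)]$. So $u_g$ is continuous in the law of $\hat X^T$.

We use the following compactness theorem [4, Theorem 1.7 and Section 4]. Every sequence of filtered processes with paths in $K$ has a subsequence along which, for every $k$, the laws of $\hat X^k$ converge to those of one limiting filtered process.

Suppose (a) fails. Take violating pairs whose distances tend to zero, and pass to limits $\mathbb X,\mathbb Y$. By dominated convergence, $\mathrm{HRPCFD}_r(\mathbb X,\mathbb Y)=0$. Continuity and full support give $\Phi^{r+1}_{\mathbb X}=\Phi^{r+1}_{\mathbb Y}$. But the two values differ by at least $\kappa\Lambda(g)/r+\varepsilon$, which contradicts Theorem 3.1 and (1).

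(b) Take $\lambda>0$ in Section A.1. Every announcement can now be read from the price, so the filtrations are natural. The values do not depend on $\lambda$. The filtered probability spaces do not depend on $\lambda$ either, and the prices converge uniformly as $\lambda\downarrow0$. By induction on the rank, all the iterated developments converge. Dominated convergence and Lemma A.1 show that the distance tends to zero. ∎

### A.8 Proof of Theorem 4.3

Take $r=\lceil4/\varepsilon\rceil$, $\delta=\varepsilon/4$ and $\eta=\delta\varepsilon/(8T)$. Represent positions by probability vectors $p$ on $\{0,\dots,d\}$. The gross return is then $p\cdot\Gamma_t$, where $\Gamma_t=(1,1+\Delta X^1_t,\dots,1+\Delta X^d_t)$. We replace Step 1 of Algorithm 1 by the following randomised strategy.

*Step 1: strategy $k$.* At time $t-1$, start from the observed history and the decisions already made by strategies $1,\dots,k-1$, including their current ones. Simulate $n$ independent continuations of the market together with those strategies. This gives $n$ independent samples of $(\xi_{k-1},\Gamma_t)$. Choose $p=p^k_t$ such that, for every $i$, the sample mean of
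$$\psi_i(p)=\xi_{k-1}\Big(\frac{\Gamma^i_t}{p\cdot\Gamma_t}-1\Big)$$
is at most $\eta/3$.

The largest of these sample means is the Frank–Wolfe gap for maximising the sample mean of $\xi_{k-1}\log(p\cdot\Gamma_t)$ over the simplex. The gradient of this concave function is $\rho^4$-Lipschitz from $\ell^1$ to $\ell^\infty$. The Frank–Wolfe method therefore finds such a $p$ in $O(\rho^4/\eta)$ iterations [13, Theorem 2].

*Step 2: sampling error.* The functions $\psi_i$ are bounded by $\rho^2$ and are $\rho^4$-Lipschitz in $\ell^1$. Apply Hoeffding's inequality on a net of the simplex with $(O(\rho^4/\eta))^{d+1}$ points. For some $n$ polynomial in $d,\rho,1/\eta$, all sample means are then uniformly within $\eta/3$ of the true conditional means, with probability at least $1-\eta/(3\rho^2)$.

Let $\mathcal G_{t-1}$ be generated by $\mathcal F_{t-1}$ and all decisions of strategies $1,\dots,k$ made before $p^k_t$. Strategy $k$ affects neither the market nor the lower strategies. So, given $\mathcal G_{t-1}$, the samples are independent copies of the actual pair $(\xi_{k-1},\Gamma_t)$ and are independent of it. It follows that
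$$\mathbb E[\psi_i(p^k_t)\mid\mathcal G_{t-1}]\le\eta\qquad\text{for all }i.\tag{12}$$

*Step 3: accumulation over time.* For a competitor $p^*$ with terminal wealth $V$, put
$$N_t=\mathbb E[\xi_{k-1}\mid\mathcal G_t]\prod_{s\le t}\frac{p^*_s\cdot\Gamma_s}{p^k_s\cdot\Gamma_s}.$$
Average (12) over $i$ with the weights $p^*_t$, and use $\xi_{k-1}\ge\delta$. This gives $\mathbb E[N_t\mid\mathcal G_{t-1}]\le(1+\eta/\delta)N_{t-1}$. Hence
$$\mathbb E\big[\xi_{k-1}(V/V_k-1)\big]\le(1+\eta/\delta)^T-1\le e^{\varepsilon/8}-1\le\varepsilon/4.$$
By Lemma 4.2, $\mathbb E[g(V)]-\mathbb E[g(\bar V)]\le\varepsilon/4+\kappa/r+\delta<\varepsilon$.

*Step 4: cost.* Let $W_k$ bound the cost of completing a trajectory together with strategies $1,\dots,k$. Then $W_0=O(dT)$ and
$$W_k\le(1+Tn)W_{k-1}+\mathrm{poly}(d,\rho,T,1/\varepsilon).$$
Thus $W_r\le(2d\rho T/\varepsilon)^{O(1/\varepsilon)}$.

Given the independent random seeds of its simulations, the output is an $\mathbb F$-predictable strategy. Its expected utility therefore lies in $[u_g(\mathbb X)-\varepsilon,\,u_g(\mathbb X)]$. Averaging $g(\bar V)$ over $\lceil\varepsilon^{-2}\rceil$ independent runs and applying Chebyshev's inequality gives the estimate of the value. ∎
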